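# THE MINIMAX RATE OF FREE ADAPTIVE CLIENT SAMPLING FOR EVERY LAW OF CLIENT RETURN TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client sampler in federated learning is *free* if it asks a selected client for no more than FedAvg does. Existing free samplers adapt their probabilities to update norms and are judged by regret. We ask how fast any free method can optimize. We consider smooth non-convex objectives and a large population in which a device, after participating, is unavailable for a random time $\tau$. For every law of $\tau$, we determine the minimax number of rounds up to logarithmic factors.

Recalling earlier participants reduces the cost of heterogeneity from $\epsilon^{-4}$ to $\epsilon^{-3}$, plus a delay term that is sublinear in the typical return time $\bar\tau$. With exact local gradients and budget $K$, the delay costs $(\bar\tau/K)^{1/2}$ rounds per descent step under independent availability, and $(\bar\tau^2/K)^{1/3}$ under periodic availability. Periodic availability is the worst case for a given median. A new sampler, K-Recall, attains the rate. The lower bound covers every adaptive sampler, every aggregation rule, and local SGD with any number of steps and any learning rate up to $1/L$.

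## 1 INTRODUCTION

We consider cross-device federated learning (FL) with the objective

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^N\lambda_i f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x,\xi)], \tag{1}$$

where $\lambda$ is a probability vector. Devices have limited resources, so Zeng et al. (2023) study samplers that add no local computation or communication. Their K-Vib sampler learns inclusion probabilities from uploaded norms, and they sketch an extension to randomly available clients.

Two questions remain. First, their regret guarantee needs at least $N/K$ rounds, while a cross-device run may never meet most clients. Second, its benchmark is a sampler that redraws clients each round, so it does not measure the gain from dependence *between* rounds. We address both by finding the best rate over the whole protocol in Algorithm 1.

---

**Algorithm 1** Free federated optimization

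For rounds $t=1,\dots,T$:

1. Using its entire history, the server selects a set $S^t$ of available devices, with $\mathbb E|S^t|\le K$.
2. It sends each selected device one model $x_0$ and a rate $\eta_l\in[0,1/L]$. These may differ across devices.
3. A device with objective $f_i$ runs $x_{r+1}=x_r-\eta_l\nabla F_i(x_r,\xi_r)$ for $r=0,\dots,R-1$, with fresh samples.
4. It uploads $g=\frac1R\sum_{r<R}\nabla F_i(x_r,\xi_r)$ and keeps no state.

The server outputs any function $\hat x$ of its history.

---

For $\eta_l>0$, the upload is the usual model difference divided by $\eta_lR$. For $\eta_l=0$, it is a minibatch gradient. Our contributions are as follows.

**A formula for every return-time law.** Theorem 2.5 gives the minimax round complexity in terms of the budget, the local noise, the heterogeneity and the law of $\tau$. For example, if $\tau$ has median $\bar\tau$, then

$$\tilde{\mathcal O}\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\bar\tau^{2/3}}{K^{1/3}}\Big)+\frac{L\Delta\sigma_g}{K\epsilon^3}+\frac{L\Delta\sigma_l^2}{KR\epsilon^4}\right) \tag{2}$$

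rounds suffice, even if half of the devices never return. There is no dependence on $N$. In comparison, the FedAvg bound contains $L\Delta\sigma_g^2/(K\epsilon^4)$.

**The K-Recall sampler.** It stores a device's first upload without using it, and may recall that device once. A linear filter combines the resulting differences across time scales. Training does not wait for any device.

**A lower bound for all free methods.** A server could try to defeat a delay by querying a device now at the point where the model will be when the device returns. Our construction prevents this at every time scale. It also shows that, in the worst case, local steps are worth only a minibatch of size $R$, up to logarithms.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive universal constants, and $K\ge1$.

### 2.1 Client Sampling with Return Times

We use the large-population model of cross-device FL (Karimireddy et al., 2021; Patel et al., 2022) and allow devices to return. New devices are always available. When first selected, a device receives an independent index $i\sim\lambda$, which it keeps.

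After each participation, a device draws an independent copy of a **return time** $\tau\in\{1,2,\dots,\infty\}$. The device is next available $\tau$ rounds later. The server knows the law of $\tau$ and sees which devices are available. Availability after the return does not matter: our algorithm never uses it, and our lower bound lets the device remain available until it is selected.

**Assumption 2.1** (Smoothness). *Each $f_i$ is $L$-smooth, and the initial model satisfies $f(x^0)-\inf f\le\Delta$.*

**Assumption 2.2** (Local variance). *$\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_l^2$.*

**Assumption 2.3** (Global variance). *$\sum_i\lambda_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.*

Let $T^\star$ be the least $T$ for which some server in Algorithm 1 guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all such problems, for all $N$ and $d$. Write

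$$\kappa=\frac{L\Delta}{\epsilon^2},\qquad \zeta=\frac{\sigma_g}{\epsilon},\qquad \nu=\frac{\sigma_l}{\sqrt R\,\epsilon},\qquad \Sigma=\nu^2+\zeta^2,\qquad \ell=1+\log_2\zeta .$$

### 2.2 The Minimax Rate

**Definition 2.4** (Rounds per step). For real $h,s\ge1$, set

$$\mathcal I(h,s)=Khs\;\mathbb E\left[\frac{1}{\nu^2+\min\{\zeta,\ s+\tau/h\}^2}\right],\qquad H=\min\{h\ge1:\ \mathcal I(h,s)\ge1\text{ for all }s\ge1\}. \tag{3}$$

The minimum exists because $\mathcal I$ is continuous in $h$ and $h=\max\{1,\Sigma/K\}$ is feasible. Note that $\mathcal I(h,s)/h$ is nondecreasing in $h$.

**Theorem 2.5** (Minimax rate). *There is a universal $C_0$ such that, whenever $C_0\le\zeta\le\kappa$, the following holds for every $K$, $R$, $\sigma_l$ and every law of $\tau$:*

$$c\,\ell^{-9}\,\kappa H\ \le\ T^\star\ \le\ C\,\ell^{3}\,\kappa H .$$

**Remark.** The hypothesis is the accuracy condition $\epsilon\le\min\{\sigma_g/C_0,\ L\Delta/\sigma_g\}$. To interpret (3), suppose the model moves by $\epsilon/L$ every $h$ rounds. A window of $s$ such steps contains $Khs$ uploads. A device's gradient drifts by about $\epsilon(s+\tau/h)$ over the window and its own absence, and its deviation from the mean is about $\sigma_g$ at most. Condition (3) says that, for every window length, the precisions of the uploads add up to $1/\epsilon^2$.

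## 3 METHODOLOGY OF THE K-RECALL SAMPLER

We describe the sampling procedure, then the global estimate, and then the two bounds that make up Theorem 2.5.

### 3.1 Sampling Procedure

Rounds are grouped into *steps* of $h$ rounds, and $x^t$ denotes the model in step $t$. Let $\mathcal A$ be the set of powers of two in $[1,\zeta]$, so $|\mathcal A|\le\ell$. Define

$$b=\frac{Kh}{3\ell},\qquad p_a=\mathbb P(\tau\le ah),\qquad \mu_0=\sqrt{\frac b\Sigma},\qquad \mu_a=\sqrt{\frac{b\,p_a}{\nu^2+a^2}}\quad(a\in\mathcal A).$$

Scales with $p_a=0$ are omitted from all sums.

---

**Algorithm 2** K-Recall (with $\eta_l=0$)

**Initialize.** Let $d^0$ be the average of $\lceil8\Sigma\rceil$ uploads at $x^0$ from new devices. Set $x^t=x^0$ for $t\le1$ and $d^t=d^0$ for $t\le0$.

For steps $t=1-\lfloor\zeta\rfloor,\dots,n$:

1. *Recruit.* In each round, for each $a\in\mathcal A$, select Poisson$(b/h)$ new devices. Send each one the model $x^{t-U}$, with $U$ drawn independently and uniformly from $\{0,\dots,2a-1\}$. Store its upload $g'$.
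2. If $t\ge1$, also do the following.
   - *Recall.* Suppose a scale-$a$ recruit that received $x^{t'}$ returns during this step. If $\tau\le ah$ and $a\le t-t'<2a$, send it $x^t$. Its new upload $g$ completes a pair $(g,g')$ with **lag** $t-t'$.
   - *Anchor.* In each round, send $x^t$ to Poisson$(b/h)$ further new devices.
   - *Update.* At the end of the step, compute $d^t$ by (5) and set $x^{t+1}=x^t-d^t/(2L)$.

**Output** a uniformly random one of $x^1,\dots,x^n$.

---

Recruitment has a constant rate, and each recruit is recalled at most once. The expected number of participants in a round is therefore at most $(2\ell+1)b/h\le K$.

The shift $U$ makes the lag uniform within each scale, whatever the law of $\tau$. Without it, periodic returns would give no information about changes of the gradient that have the same period.

### 3.2 Global Estimate

From the anchors and the pairs completed in step $t$, the server forms

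$$Y^t=\frac{\mu_0}{b}\sum_{\text{anchors}}g+\sum_{a\in\mathcal A}\frac{2\mu_a}{b\,p_a}\sum_{\text{scale-}a\text{ pairs}}(g-g'), \tag{4}$$

$$d^t=\frac{Y^t+\sum_{a}\frac{\mu_a}{a}\sum_{r=a}^{2a-1}d^{t-r}}{\mu_0+\sum_a\mu_a}. \tag{5}$$

Let $\Phi(z)=\mu_0+\sum_a\mu_a\big(1-\frac1a\sum_{r=a}^{2a-1}z^r\big)$, where $z$ acts on sequences as the backward shift. Then (5) reads $(\Phi d)^t=Y^t$. We show that $Y^t$ is conditionally unbiased for the same filter applied to the true gradients. The error of $d^t$ is then controlled by the following lemma.

**Lemma 3.1** (Noise gain). *If $h\ge H$, then*

$$\mathcal R:=\frac1{2\pi}\int_{-\pi}^{\pi}|\Phi(e^{\mathrm i\vartheta})|^{-2}\,d\vartheta\le192\,\ell^2H/h .$$

### 3.3 Convergence and Optimality

**Theorem 3.2** (Convergence of K-Recall). *Let $1\le\zeta\le\kappa$, $h=\lceil7680\,\ell^3H\rceil$ and $n=\lceil16\kappa\rceil$. Then Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $\mathcal O(\ell^3\kappa H)$ rounds.*

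**Theorem 3.3** (Lower bound). *Let $C_0\le\zeta\le\kappa$. Any server in Algorithm 1 that achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions 2.1–2.3 needs $T\ge c\,\ell^{-9}\kappa H$. This remains true if the budget is only imposed as $\sum_t\mathbb E|S^t|\le KT$.*

**Remark.** K-Recall selects devices using timing alone, while Theorem 3.3 lets the sampler use all uploads. Thus norm feedback cannot improve the worst-case rate by more than logarithmic factors, although it may help on particular instances.

## 4 CASE STUDIES

**Corollary 4.1.** *For $\zeta\ge1$ and each law below,*

$$H\asymp1+\frac{\nu^2+\zeta}{K}+\min\Big\{\frac{\zeta^2}{K},\ D\Big\}.$$

| Availability | Law of $\tau$ | Delay cost $D$ |
|---|---|---|
| Always available | $\tau=1$ | $0$ |
| Independent, with probability $1/\bar\tau$ | geometric with mean $\bar\tau$ | $\sqrt{(1+\nu)\bar\tau/K}$ |
| Periodic | $\tau=\bar\tau$ | $(\bar\tau^2/K)^{1/3}$ |
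| Sessions (for $\sigma_l=0$) | $1$ with probability $p$, otherwise $\bar\tau$ | $\min\{(\bar\tau^2/K)^{1/3},\ p^{-1/4}\sqrt{\bar\tau/K},\ \zeta/(K\sqrt p)\}$ |
| No returns | $\tau=\infty$ | $\infty$ |

*Moreover, for any law with $\mathbb P(\tau\le\bar\tau)\ge1/2$, the value of $H$ is at most twice that of the periodic law.*

**The value of recalling devices.** A server that never selects a device twice is subject to the last row, whatever aggregation rule it uses. Comparing the first and last rows with $\sigma_l=0$, adaptive selection can save a factor of order $\sigma_g/\epsilon$, up to logarithms.

**Stragglers.** The last claim of the corollary gives (2). The slower half of the return times may be arbitrarily long.

**Irregular availability helps.** A few early returns supply the short lags that the estimator needs. With exact local gradients, independent availability lowers the exponent of $\bar\tau$ from $2/3$ to $1/2$.

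## 5 CONCLUSION AND FUTURE WORK

One functional of the return-time law determines how fast free federated optimization can be. The result assumes a large population and a known return law that is independent of the data. K-Recall also stores individual uploads and sends older models to some devices. We have not treated unknown laws, populations that training exhausts, or local rates above $1/L$. We have not optimized the logarithmic factors.

# Appendices

## A RELATED WORK

**Adaptive client sampling.** Borsos et al. (2018) and Zeng et al. (2023) learn sampling probabilities online to reduce the variance of a one-round estimate. Chen et al. (2022) give the optimal probabilities when all norms are known. We take the free-sampling constraint and the expected budget from Zeng et al. Their availability model, with equal probabilities and independent rounds, gives our geometric case.

**Variance reduction in FL.** MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) are free, but they keep an update for every client. Their bounds grow with the inactive periods and with $N$, respectively. The SCAFFOLD-M bound of Cheng et al. (2024) contains $N^{2/3}/K$. Karimireddy et al. (2021) and Patel et al. (2022) obtain $\epsilon^{-3}$ rates in large populations by having a client evaluate two server models in one participation.

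Our recursion extends those of SARAH (Nguyen et al., 2017) and STORM (Cutkosky & Orabona, 2019) to many lags. The descent inequality is the one used for PAGE (Li et al., 2021). Combining new and re-interviewed respondents is classical in survey sampling (Patterson, 1950).

**Lower bounds.** Chains of hidden directions, random rotations and the soft projection below come from Carmon et al. (2020). Arjevani et al. (2023) give stochastic versions and raise the single-query question, which corresponds to $\tau=\infty$. Our lowest mask level is in the spirit of the dense weak hiding of Peng et al. (2026). These works do not model delayed returns. The slowly moving gates in Appendix D are what handle them.

## B AN AUXILIARY LEMMA

The following is a form of the standard random-rotation argument.

**Lemma B.1.** *Let $Z$ be uniform among $d_0\times m_0$ matrices with orthonormal columns. A procedure makes at most $q$ adaptive queries, each a row query $w\mapsto Z^\top w$ or a column query $\mathbf a\mapsto Z\mathbf a$. If $d_0\ge q+1000qm_0$, then with probability at least $0.9$ there is a subspace $W$ such that:*

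1. *$\|Z^\top w'\|\le\|w'\|/10$ for all $w'\in W$;*
2. *each row query has the form $Z\mathbf a+w'$, with $w'\in W$ and $\mathbf a$ in the span of the earlier column queries.*

*Proof.* Let $V$ be the span of the earlier row queries and column answers. Given the history, the law of $Z$ is invariant under orthogonal maps that fix $V$ pointwise. This follows by induction: a row answer is unchanged by maps that fix its query, and conditioning on a column answer preserves invariance under maps that fix that answer.

For each row query outside $V$, let $w_j$ be its normalized component orthogonal to $V$. These vectors are orthonormal, and invariance gives $\mathbb E\|Z^\top w_j\|^2\le m_0/(d_0-q)$. By Markov's inequality, $\sum_j\|Z^\top w_j\|^2\le1/100$ with probability at least $0.9$. Take $W=\operatorname{span}\{w_j\}$. The second claim follows by induction on the queries. $\square$

## C DETAILED PROOFS OF THE UPPER BOUND

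### C.1 Proof of Lemma 3.1

Fix $\vartheta\in(0,\pi]$ and put $s=\pi/\vartheta$. Every term of $\Phi(e^{\mathrm i\vartheta})$ has nonnegative real part. If $a\ge\max\{s,2\}$, then

$$\Big|\frac1a\sum_{r=a}^{2a-1}e^{\mathrm ir\vartheta}\Big|\le\frac1{a\sin(\pi/2a)}\le\frac1{\sqrt2}.$$

If $a=s=1$, the average equals $-1$. Hence $\operatorname{Re}\Phi\ge\mu_0+\frac14\sum_{a\ge s}\mu_a$, and

$$|\Phi|^2\ge\frac b{16}\Big(\frac1\Sigma+\sum_{a\in\mathcal A,\ a\ge s}\frac{p_a}{\nu^2+a^2}\Big).$$

Let $X=s+\tau/h$. If $X\ge\zeta/2$, the integrand in (3) is at most $4/\Sigma$. Otherwise, choose $a\in\mathcal A$ with $X\le a<2X$. Then $a\ge s$, $\tau\le ah$, and the integrand is at most $4/(\nu^2+a^2)$. Therefore

$$|\Phi|^2\ge\frac{\mathcal I(h,s)}{192\,\ell s}.$$

We have $\mathcal I(h,s)\ge h/H$, and $\mathcal I(h,s)/s$ is constant for $s\ge\zeta$. Thus $|\Phi|^{-2}\le192\,\ell(H/h)\min\{s,\zeta\}$. The lemma follows from symmetry and

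$$\frac1\pi\int_0^\pi\min\{\pi/\vartheta,\zeta\}\,d\vartheta=1+\ln\zeta\le\ell.\qquad\square$$

### C.2 Proof of Theorem 3.2

**Independence.** Attach to each recruit its return time, its shift $U$, its index $i$, and the samples for two uploads. None of these depend on the models.

Fix a step $t\ge1$. Recruitment began at least $a$ steps earlier, so the expected number of scale-$a$ recruits that return in step $t$ with $\tau\le ah$ is $bp_a$. Each was recruited between $0$ and $a$ steps before step $t$. For such a recruit, each lag $r\in\{a,\dots,2a-1\}$ arises from exactly one value of $U$.

Independent marking splits Poisson counts into independent Poisson counts. So the number of pairs with completion step $t$ and lag $r$ is Poisson$(bp_a/2a)$, independently over $(t,r)$. The pairs carry independent indices and samples.

Let $\mathcal F_t$ be generated by $d^0$ and by the counts, indices and samples of the anchors and pairs completed in steps $1,\dots,t$. A stored upload is unused until its pair is complete. Hence $x^t$ is $\mathcal F_{t-1}$-measurable, and the counts, indices and samples of step $t$ are independent of $\mathcal F_{t-1}$.

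**Moments.** Write $\nabla^t=\nabla f(x^t)$. By (4), $\mathbb E[Y^t\mid\mathcal F_{t-1}]=(\Phi\nabla)^t$, so $E^t:=Y^t-(\Phi\nabla)^t$ is a martingale difference. The variance of a compound Poisson sum is its intensity times the second moment of one summand. Thus

$$\mathbb E[\|E^t\|^2\mid\mathcal F_{t-1}]\le\epsilon^2+\frac{\|\nabla^t\|^2}{\Sigma}+\sum_a\sum_{r=a}^{2a-1}\frac{2\big(2\nu^2\epsilon^2+L^2\|x^t-x^{t-r}\|^2\big)}{a(\nu^2+a^2)}.$$

Put $G=\sum_{t=1}^n\mathbb E\|\nabla^t\|^2$ and $X=L^2\sum_{t=1}^n\mathbb E\|x^{t+1}-x^t\|^2$. Both are finite, by induction on $t$. Cauchy–Schwarz gives $L^2\sum_t\mathbb E\|x^t-x^{t-r}\|^2\le r^2X$, so

$$\sum_{t=1}^n\mathbb E\|E^t\|^2\le5\ell n\epsilon^2+G+8\ell X. \tag{6}$$

**Filtering.** The error $e^t=d^t-\nabla^t$ satisfies $(\Phi e)^t=E^t$ for $t\ge1$, and $e^t=e^0$ for $t\le0$. Since $\operatorname{Re}\Phi\ge\mu_0>0$ on the closed unit disc, we can write $1/\Phi(z)=\sum_{u\ge0}k_uz^u$. Parseval's identity gives $\sum_uk_u^2=\mathcal R$. Therefore

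$$e^t=\pi_te^0+\sum_{u=1}^tk_{t-u}E^u.$$

Here $\pi_t\in[0,1]$ is deterministic, because the weights on past values in (5) are nonnegative and sum to less than one.

The terms in this expansion are orthogonal in $L^2$. Also, $\mathbb E\|e^0\|^2\le\epsilon^2/8$, and Lemma 3.1 gives $\mathcal R\le1/(40\ell)$. By (6),

$$\sum_{t=1}^n\mathbb E\|e^t\|^2\le\frac{n\epsilon^2}4+\frac G{40}+\frac X5. \tag{7}$$

**Descent.** Smoothness and the update rule give

$$4L\big(f(x^{t+1})-f(x^t)\big)\le-\|\nabla^t\|^2-2L^2\|x^{t+1}-x^t\|^2+\|e^t\|^2.$$

Summing and using (7), we obtain $G/2\le4L\Delta+n\epsilon^2/4\le n\epsilon^2/2$. This is the claimed accuracy.

The number of rounds is at most $h(n+\zeta)+\mathcal O(1+\Sigma/K)$. The inequality $\mathcal I(H,\zeta)\ge1$ reads $\Sigma/K\le\zeta H$. Since $\zeta\le\kappa$, the total is $\mathcal O(\ell^3\kappa H)$. $\square$

## D DETAILED PROOFS OF THE LOWER BOUND

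The hard objective forces the server to learn directions $v_1,\dots,v_n$ in order. Each device reveals the next direction only together with its own random masks. A mask of level $m$ has size proportional to $2^m$, and cannot be observed until the server is within $2^{m+1}$ links of the direction it hides.

Suppose that a server succeeds in $T$ rounds. Fix $s\in[1,\zeta]$. With $\beta=c_1/\ell^3$ for a small constant $c_1$, set

$$\bar\nu=\beta\nu,\quad B=\beta\zeta,\quad A=\max\{10,\beta s\},\quad n=\lfloor\beta\kappa/A\rfloor,\quad J=\lfloor\log_2(B/A)\rfloor,\quad r_m=2^m.$$

For $C_0$ large enough, $10\le A\le B\le\beta\kappa$. Hence $1\le2^J\le n$ and $J+1\le\ell$.

### D.1 The Global Objective

A point consists of a scalar $\theta$ and the following **blocks** in $\mathbb R^{d_0}$: $z$; $y_1,\dots,y_n$; and $w_{m,0},w_{m,1}$ for $1\le m\le J$. The initial point is $0$.

Define

$$\mathsf n(w)=\sqrt{1+\|w\|^2},\qquad\rho(w)=w/\mathsf n(w),\qquad Q(w)=\tfrac12(\|w\|-2)_+^2.$$

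Fix smooth functions with values in $[0,1]$ as follows:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\gamma$ is supported in $[-\frac23,\frac23]$, and $\sum_{l\in\mathbb Z}\gamma(\cdot-l)=1$.
- $\chi$ is supported in $(-1,0)$ and equals $1$ on $[-\frac23,-\frac13]$.
- $\bar\chi$ is supported in $(-\frac12,\frac32)$ and equals $1$ on $[0,1]$.

For orthonormal vectors $(v_l)_{-2^J\le l\le n}$, put

$$c_l(w)=\langle\rho(w),v_l\rangle,\qquad\phi_l=1+c_l\in(0,2),\qquad\Psi_l=\psi\circ c_l.$$

Let $P_l=\Psi_l(y_l)$ for $1\le l\le n$, with $P_l=1$ for $l\le0$ and $P_l=0$ for $l>n$.

At level $m$, link $l$ belongs to group $b_m(l)=\lceil l/r_m\rceil-1$. For $0\le b\le b_m(n)$ and $1\le l\le n$, define the gates

$$G_{m,b}=\Psi_{(b-1)r_m}\big(w_{m,\,b\bmod2}/r_m\big),\qquad\Gamma_l=\chi(\theta-l)\,P_{l-1}\prod_{m=1}^JG_{m,b_m(l)}.$$

The global objective is

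$$F=Q(z)+\sum_{l=1}^nQ(y_l)+\sum_{m,e}r_mQ\Big(\frac{w_{m,e}}{r_m}\Big)+\int_0^\theta\Big(\frac12-\sum_{l\in\mathbb Z}\gamma(t-l)P_l\Big)dt-\sum_{l=1}^n(P_l+P_{l+1})\phi_l(y_l)-\delta\,\Pi,$$

where

$$\Pi=\sum_{m,b}\bar\chi\Big(\frac\theta{r_m}-b\Big)\Big(\sum_{(b-1)r_m<l\le br_m}P_l\Big)\phi_{(b-1)r_m}\Big(\frac{w_{m,\,b\bmod2}}{r_m}\Big)+\sum_{l=1}^n\Big[\Gamma_l\,\phi_l(z)+\chi(\theta-l)\Psi_l(z)\phi_l(y_l)\Big].$$

**Regularity.** At any $\theta$, at most two groups per level and one term of the last sum are active. In a level-$m$ term, the sum of the $P_l$ has size at most $r_m$, gradient at most $C\sqrt{r_m}$, and Hessian at most $C$. The other two factors are bounded, with first derivatives at most $C/r_m$ and second derivatives at most $C/r_m^2$. The first two derivatives of $\Gamma_l$ are bounded because $\sum_m1/r_m\le1$.

It follows that $|\partial_\theta\Pi|\le C\ell$ and $\|\nabla^2\Pi\|\le C\ell$. Choose $\delta=c/\ell\le1/8$ so that $\delta|\partial_\theta\Pi|\le1/8$.

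The $Q$ terms are $1$-smooth. The remaining terms have a bounded block-tridiagonal Hessian in $y$, and couple $\theta$ to at most two blocks. Hence $F$ is $C$-smooth. Finally, $F(0)\le0$, the integral is at least $-(n+1)/2$, and $0\le\Pi\le12n$. Thus $F(0)-\inf F\le Cn$.

**Lemma D.1.** *If $c_l(w)\le3/4$ and $\alpha\ge\delta$, then $\|\nabla Q(w)-\alpha\nabla c_l(w)\|\ge\delta/32$.*

*Proof.* The case $w=0$ is immediate. Otherwise, let $\varphi$ be the angle between $w$ and $v_l$, and let $Q'=(\|w\|-2)_+$. The radial component is $Q'-\alpha\cos\varphi/\mathsf n^3$, and the tangential component has length $\alpha\sin\varphi/\mathsf n$.

If $Q'=0$ or $\cos\varphi\le0$, the norm is at least $\max\{Q',\alpha/\mathsf n^3\}$. Otherwise, $\|w\|>2$ and $0<\cos\varphi\le3\sqrt5/8$, so $\sin\varphi\ge1/2$. The norm is then at least $\max\{\alpha/\mathsf n^3,\ Q'-\alpha/\mathsf n^3\}$.

In both cases it is at least $\max\{\alpha/\mathsf n^3,Q'/2\}$. Now use $\mathsf n^3\le32$ when $\|w\|\le3$, and $Q'\ge1$ otherwise. $\square$

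**Lemma D.2.** *If $P_n<1$, then $\|\nabla F\|\ge\delta/32$.*

*Proof.* Suppose that $\|\nabla F\|<\delta/32$. Apart from $Q(y_l)$, the function $F$ depends on $y_l$ only through $c_l(y_l)$. Every term is nonincreasing in this variable, and the total slope is at most

$$-\big(P_l+P_{l+1}+\delta\chi(\theta-l)\Psi_l(z)\big). \tag{8}$$

By Lemma D.1, $P_l+P_{l+1}\ge1/8$ implies $P_l=1$. Let $j$ be the first index with $P_j<1$. Then $P_l<1/8$ for every $l\ge j$.

The integrand in $F$ therefore equals $-1/2$ for $t\le j-\frac23$ and is at least $3/8$ for $t\ge j-\frac13$. Since $\delta|\partial_\theta\Pi|\le1/8$, we must have $\theta\in(j-\frac23,j-\frac13)$. In particular, $\chi(\theta-j)=1$.

Fix $m$ and let $b=b_m(j)$. At this $\theta$, the block $w_{m,\,b\bmod2}$ appears only in its $Q$ term and through $c_{(b-1)r_m}(w_{m,\,b\bmod2}/r_m)$. The slope in the latter is at most $-\delta r_m$, because $P_l=1$ for $l\le br_m$. Lemma D.1, applied to the rescaled block, gives $G_{m,b}=1$.

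Thus $\Gamma_j=1$. Lemma D.1 applied to $z$ gives $\Psi_j(z)=1$. Then (8) and Lemma D.1 give $P_j=1$, a contradiction. $\square$

### D.2 The Clients

For $i\le N'$, take further vectors $\omega_{i,0,l}$, $\omega_{i,m,b}$ and $\omega'_i$. Together with the $v_l$, let them be the columns of the random matrix $Z$ in Lemma B.1. Define the masks

$$M_i=A\sum_{l=1}^n\Gamma_l\langle\rho(z),\omega_{i,0,l}\rangle+A\sum_{m=1}^J\sum_b r_m^2\,G_{m,b}\,\langle\rho(z/r_m),\omega_{i,m,b}\rangle.$$

The client objectives are $F+\varsigma M_i$, for $\varsigma=\pm1$ and $i\le N'$, with equal weights. Their average is $F$. A stochastic sample adds $\pm\bar\nu\sqrt R\,\langle z,\omega'_e\rangle$, with the sign and $e\le N'$ drawn uniformly.

By Bessel's inequality, at most three gates on each block $w_{m,e}$ have correlation above $1/2$. The other gates vanish with all their derivatives. So level $m\ge0$ of $M_i$ has gradient at most $CAr_m$ and Hessian at most $CA$. Hence $\|\nabla M_i\|\le CB$, and every client is $L_1$-smooth with $L_1=CA\ell$.

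Put $\lambda_0=64\epsilon/\delta$, and replace each function $g(x)$ by

$$\frac{\lambda_0^2L_1}{L}\;g\Big(\frac{Lx}{\lambda_0L_1}\Big).$$

The rescaled clients are $L$-smooth. The initial gap is at most $C\ell^3\beta\Delta$, the heterogeneity is at most $C\ell\beta\sigma_g$, and the noise is at most $C\ell\beta\sigma_l$. Assumptions 2.1–2.3 therefore hold when $c_1$ is small.

We continue in the unscaled variables. There, the local rate is some $\eta\le1/L_1$. By Lemma D.2 and Markov's inequality, the output has $P_n=1$ with probability at least $3/4$.

### D.3 What an Upload Reveals

A point **hits** $l$ if one of its blocks $w$ satisfies $\langle w,v_l\rangle>\|w\|/2$. At a point that does not hit $l$, every occurrence of $\Psi_l$ vanishes with its derivatives.

For a fixed vector $v$,

$$\nabla_w\langle\rho(w),v\rangle=\frac{v}{\mathsf n(w)}-\frac{\langle w,v\rangle}{\mathsf n(w)^3}\,w.$$

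So the component of a stochastic gradient in a block $w$ has the form $\alpha w+Z\mathbf a$. We call $\mathbf a$ its *coefficient vector*, and write $\mathbf a[v]$ for its entry at the column $v$.

Suppose that the point hits no $l\ge j$. Then the coefficient vectors of blocks other than $z$ involve only the columns $v_l$ with $l<j$. Also, $\Gamma_l=0$ for $l>j$. For the block $z$, we have $\mathbf a[v_l]=0$ for $l>j$, and

$$\mathbf a[v_j]=-\frac{\delta\Gamma_j}{\mathsf n(z)},\quad\mathbf a[\omega_{i,0,l}]=\frac{\varsigma A\Gamma_l}{\mathsf n(z)},\quad\mathbf a[\omega_{i,m,b}]=\frac{\varsigma Ar_mG_{m,b}}{\mathsf n(z/r_m)},\quad\mathbf a[\omega'_e]=\pm\bar\nu\sqrt R. \tag{9}$$

The scalar for the block $z$ satisfies $|\alpha|\le CA\ell$. We take the constant in $L_1$ large enough that $|\alpha|\le L_1$.

Local SGD updates a block by $w_{r+1}=(1-\eta\alpha_r)w_r-\eta Z\mathbf a_r$. Each block of the upload is therefore a multiple of the initial block plus

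$$Z\sum_{r<R}\pi_r\mathbf a_r,\qquad\pi_r=\frac1R\prod_{r<r'<R}(1-\eta\alpha_{r'}). \tag{10}$$

For the block $z$, **all weights $\pi_r$ are nonnegative**, because $\eta\le1/L_1$.

Since $Z^\top Z=I$, all these scalars, the coefficient vectors and the $\theta$-components can be computed from row queries on the initial blocks, given the client and sample indices. We can thus simulate a round by making row queries on all blocks sent, followed by one column query (10) per uploaded block. We also make row queries on the output.

Stop the simulation if it would exceed $M=\lceil10KT\rceil$ participations. This happens with probability at most $1/10$. Choose $N'$ so large that, except with probability $1/20$, no two devices share an index $i$ and no two samples share an index $e$. Then choose $d_0$ as in Lemma B.1.

With probability at least $1/2$, none of these three exceptions occurs and the output hits $n$. Call this event $\mathcal E$.

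### D.4 Progress Requires Information

Divide the rounds into consecutive **stages** $1,2,\dots$ as follows. A participation in stage $j$ has **gap** $g=j-j'$ if the device last participated in stage $j'$. For a new device, $g=\infty$.

Let $m(g)$ be the largest $m\in\{1,\dots,J\}$ with $2r_m\le g$, or $0$ if there is none. Define

$$\operatorname{cost}(g)=\max\{\bar\nu,\ Ar_{m(g)}\}^{-2}.$$

A stage ends with the first round after which its total cost exceeds $1/20$.

**Lemma D.3.** *Outside the three exceptions, for $j\le n$, no model or local iterate in stage $j$ hits any $l\ge j$. The same holds for an output made during stage $j$.*

*Proof.* We use induction over rounds and, within a participation, over local steps. Consider the current iterate of a participating device. Let $\mathcal V$ be the span of the column queries from earlier rounds and the coefficient vectors from this participation's earlier local steps. By induction, vectors in $\mathcal V$ vanish at $v_l$ for $l>j$.

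We construct $\mathbf u\perp\mathcal V$ with $\mathbf u[v_j]=1$. Its other nonzero entries lie on mask and noise columns. Different devices use disjoint columns, so we can treat each device seen in stage $j$ separately. There are three options.

1. *Use the noise.* For each of the device's local steps in stage $j$, choose the entry at that step's noise column to cancel $\mathbf a[v_j]$. By (9), this adds at most $\bar\nu^{-2}$ to $\|\mathbf u\|^2$ per participation.

2. *Use level zero.* Set $\mathbf u[\omega_{i,0,j}]=\varsigma\delta/A$. This cancels $\mathbf a[v_j]$ in every local step of the device, and adds at most $A^{-2}$ in total. Earlier stages are unaffected because $\Gamma_j=0$ there.

3. *Use level $m=m(g)\ge1$.* This option applies to a device, other than the current one, with exactly one earlier participation in stage $j$, of gap $g$. Let $b=b_m(j)$. The gate $G_{m,b}$ uses the direction with index $(b-1)r_m\ge j-2r_m$. By induction, it vanished during all of the device's participations in earlier stages. In its stage-$j$ upload, we have $\pi_r\ge0$ and $\Gamma_j/\mathsf n(z)\le G_{m,b}/\mathsf n(z/r_m)$ at each local step. So an entry of size at most $1/(Ar_m)$ at $\omega_{i,m,b}$ cancels that upload's $v_j$ entry.

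For a device other than the current one with a single participation in the stage, the best option adds at most the cost of that participation.

For a device with $p\ge2$ participations, the better of options 1 and 2 adds at most $p\operatorname{cost}(0)$. This is at most twice their total cost, because $p-1$ of them have gap zero.

We also use option 1 or 2 for the current device, including its steps so far. This adds at most a further $2\operatorname{cost}(0)\le0.02$.

The cost of the stage before this round is at most $1/20$. Thus $\|\mathbf u\|^2\le1.12$, and $|\mathbf a[v_j]|\le0.35\|\mathbf a\|$ for all $\mathbf a\in\mathcal V$.

By Lemma B.1, each block of the current iterate is $w=Z\mathbf a+w'$, with $\mathbf a\in\mathcal V$ and $w'\in W$. In particular, $\|w\|^2\ge0.9(\|\mathbf a\|^2+\|w'\|^2)$. For $l\ge j$,

$$\langle w,v_l\rangle\le0.35\|\mathbf a\|+0.1\|w'\|\le\|w\|/2.$$

The argument for the output is the same, with no current device. $\square$

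### D.5 Proof of Theorem 3.3

On $\mathcal E$, Lemma D.3 shows that all $n$ stages finish within $T$ rounds. In particular, $T\ge n$.

Call stage $j\le n$ **regular** if, for every $0\le g<j$, stages $j-g,\dots,j$ together last at most $2(g+1)T/n$ rounds. Working from the right, we can cover the irregular stages by disjoint intervals whose average stage length exceeds $2T/n$. Hence at least $n/2$ stages are regular, and their total cost is at least $n/40$.

Define

$$\mathcal J(g)=\max\{\bar\nu,\ \min\{B,A(1+g)\}\}^{-2}.$$

If $m(g)<J$, then $1+g\le4r_{m(g)}$. If $m(g)=J$, then $Ar_J>B/2$. In both cases, $\operatorname{cost}(g)\le16\mathcal J(g)$.

Let $\tau_1,\tau_2,\dots$ be the i.i.d. return times, listed in order of participation. Consider a repeat participation of gap $g$ in a regular stage, and let $\tau_k$ be the return time that preceded it. Then $\tau_k\le2(g+1)T/n$, so

$$1+g\ge\tfrac13(1+n\tau_k/T).$$

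Its cost is therefore at most $144\,\mathcal J(n\tau_k/T)$. A first participation costs at most $16\mathcal J(\infty)$, which we charge to its own return time. Each return time is charged at most once in each way. On $\mathcal E$, we get

$$\frac n{40}\le160\sum_{k=1}^M\mathcal J(n\tau_k/T).$$

Since $\mathbb P(\mathcal E)\ge1/2$, taking expectations gives

$$n\le CKT\;\mathbb E\,\mathcal J(n\tau/T). \tag{11}$$

Our parameters satisfy $A\ge\beta s$, $An\ge\beta\kappa/2$ and $n\ge\beta\kappa/(20s)$. For any $h\ge2T/\kappa$, (11) therefore yields

$$1\le C\beta^{-3}\,\frac T\kappa\,Ks\;\mathbb E\left[\frac1{\nu^2+\min\{\zeta,\ s+\tau/h\}^2}\right].$$

Take $h=C'\beta^{-3}T/\kappa$ for a large constant $C'$. This choice does not depend on $s$, and it gives $\mathcal I(h,s)\ge1$ for every $s\in[1,\zeta]$. For $s>\zeta$, we have $\mathcal I(h,s)\ge\mathcal I(h,\zeta)$. The inequality $T\ge n$, applied with $s=1$, gives $h\ge1$.

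Hence $H\le h\le C\ell^9T/\kappa$. $\square$

## E PROOF OF COROLLARY 4.1

Define $V$ by $1/V=\mathbb E[(\nu+s+\tau/h)^{-2}]$. Then $\mathcal I(h,s)\asymp Khs/\min\{\Sigma,V\}$. Because $\mathcal I/h$ is nondecreasing, $H$ is within a constant factor of the least $h\ge1$ satisfying

$$Kh\ge\sup_{s\ge1}\min\{\Sigma,V\}/s.$$

For each law in the table, $V\asymp\nu^2+s^2+V'$ with $V'$ given below. The first two terms contribute $\Theta(\nu^2+\zeta)$ to the supremum.

- If $\tau=1$, then $V'=0$. If $\tau=\infty$, then $V'=\infty$, which contributes $\Sigma$.
- If $\tau=\bar\tau$, then $V'=\bar\tau^2/h^2$, which contributes $\min\{\Sigma,\bar\tau^2/h^2\}$.
- For the geometric law and $u\ge1$, we have $\mathbb E(u+\tau/h)^{-2}\asymp u^{-2}\min\{1,uh/\bar\tau\}$. The upper bound uses that each atom has mass at most $1/\bar\tau$. The lower bound restricts to $\tau\le uh$. Thus $V'=(\nu+s)\bar\tau/h$, which contributes $\min\{\Sigma,(1+\nu)\bar\tau/h\}$.
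- For sessions with $\nu=0$, we have $V'=\min\{s^2/p,\bar\tau^2/h^2\}$. With $Y=\min\{\Sigma,\bar\tau^2/h^2\}$, this contributes $\min\{Y,\sqrt{Y/p}\}$.

Solving for $h$ gives the table. If $\mathbb P(\tau\le\bar\tau)\ge1/2$, then $\mathcal I$ is at least half its value under the periodic law. Doubling $h$ at least doubles $\mathcal I$, which proves the last claim. $\square$
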